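# The price of a fractional dimension: fractal volume, Hausdorff measure and the renormalized Rényi entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jizba and Arimitsu proposed that the finite part of Rényi's entropy on a $D$-dimensional fractal is given by the Euclidean formula, with Hausdorff measure in place of Lebesgue measure. We ask how nearly this can hold. For $0<D<1$ and any compact set of positive finite Hausdorff measure in $\mathbb R^d$ (maximum norm), we show that the upper limit of the normalized box count is at least
$$\frac{(1-2^{1-1/D})^D}{(1-D)\ln 2}$$
times that measure. The constant is attained. On the line, it follows that the $p$-Cantor set has exactly the largest Hausdorff measure among all sets with its gap lengths. For every finite order $\alpha\ge0$, under standard regularity assumptions, the least possible error of the formula is positive precisely when $D$ is not an integer. It is asymptotic to $(\varepsilon/k)\ln(1/\varepsilon)$ as $D=k-\varepsilon$ increases to an integer $k$. For Shannon's entropy it tends to half a bit as $D\to0$.

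## I. Introduction

The entropy of a coarse-grained distribution diverges as the mesh is refined. The rate of divergence is a dimension, and the remainder is the entropy that enters thermodynamic considerations. For densities on $\mathbb R^d$ this goes back to Rényi [1]. Jizba and Arimitsu [2, Sec. IV A and App. D] carried the prescription over to a fractal $M$ of dimension $D$ (see also [3]). If $\mathcal P_n$ is the distribution induced by a continuous density $F$ on a mesh of side $1/n$, their formula reads
$$\mathcal I_\alpha(\mathcal P_n)=D\ln n+\frac1{1-\alpha}\ln\int_M F^\alpha\,d\mu+o(1),\tag{1.1}$$
with $\mu$ the Hausdorff measure. The derivation gives each occupied box the measure $n^{-D}$. In particular, it identifies the "fractal volume", the limit of $n^{-D}$ times the number of boxes, with $\mu(M)$.

There are known reasons for caution. Covering numbers of self-similar sets can oscillate [4], and by Marstrand's theorem [5] a measure cannot have positive finite densities of non-integer dimension almost everywhere. Neither fact says how small the error in (1.1) can be made by a well-chosen fractal. In Section II we formulate this extremal problem and state our results.

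Section III solves the problem for $\alpha=0$ and $0<D<1$. The closest earlier work concerns null subsets of the line with prescribed gaps $a_1\ge a_2\ge\cdots$. Besicovitch and Taylor [6] proved
$$\mathcal H^D(M)\le\liminf_{j\to\infty}\,j^{1-D}\Big(\sum_{i\ge j}a_i\Big)^D.\tag{1.2}$$
Hare, Mendivil and Zuberman [7] showed that the standard Cantor arrangement of the gaps maximizes Hausdorff measure up to a constant factor; [8] is a recent survey. For $a_j=j^{-p}$ this arrangement is the $p$-Cantor set. Its measure was estimated in [9] and computed by Palö Forsström [10]. We show that her value bounds the measure of every arrangement. The inequality behind this holds with the same constant in every ambient dimension. Its proof combines the weakest-link pruning of decision trees [11] with an inequality for the Tsallis–Havrda–Charvát (THC) entropy.

In Section IV we turn to general orders and dimensions. We also show that (1.1) cannot be rescued by changing the reference measure. Section V lists what remains open. Three appendices contain the elementary inequalities and the two examples that establish sharpness.

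## II. The defect of the renormalized entropy

### A. Definitions

Logarithms are natural. We write $|U|$ for diameter in the maximum norm, and $\mathcal H^D$ for the Hausdorff measure built from the sums $\sum|U_i|^D$. A cube of side $l$ is thus charged $l^D$, as in [2]. On the line this is the usual Hausdorff measure.

For $n=1,2,\dots$ the mesh $\mathcal Q_n$ consists of the cubes $n^{-1}(z+[0,1)^d)$, $z\in\mathbb Z^d$. For a probability measure $P$, let $\mathcal P_n$ be the list of nonzero numbers $P(Q)$, $Q\in\mathcal Q_n$. For $0\le\alpha<\infty$ put
$$\mathcal I_\alpha(\mathcal P_n)=\frac1{1-\alpha}\ln\sum P(Q)^\alpha .$$
Expressions of this kind are read as limits at $\alpha=1$.

Let $M\subset\mathbb R^d$ be compact, let $D>0$, and set $\mu=\mathcal H^D|_M$. We denote by $N_n$ the number of cubes of $\mathcal Q_n$ with positive $\mu$-measure. Lower bounds for $N_n$ apply a fortiori to the number of cubes meeting $M$. We call $(M,F)$ *admissible* if

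1. $0<\mu(M)<\infty$, and $\mu(U)\le A|U|^D$ for some $A\ge1$ and all Borel sets $U$;
2. $N_n=O(n^D)$;
3. $F$ is continuous and positive on $M$, and $P=F\mu$ is a probability measure.

Self-similar sets with the open set condition satisfy the first two conditions. The *defect* of (1.1) and its optimal value are
$$\delta_\alpha(n)=\mathcal I_\alpha(\mathcal P_n)-D\ln n-\frac1{1-\alpha}\ln\int F^\alpha d\mu,\qquad c_\alpha(D)=\inf\,\limsup_{n\to\infty}\delta_\alpha(n).$$
The infimum runs over all $d$ and all admissible pairs. Whenever the renormalized entropy exists, it therefore exceeds the prediction (1.1) by at least $c_\alpha(D)$.

### B. Results

For $0<D<1$ we use throughout
$$p=\frac1D,\qquad L=\frac{(1-2^{1-p})^D}{\ln2},\qquad \kappa=\frac L{1-D}.$$

**Theorem 1.** *Let $0<D<1$.*

*(a) Every compact $M\subset\mathbb R^d$ with $0<\mathcal H^D(M)<\infty$ satisfies*
$$\limsup_{n\to\infty}n^{-D}N_n\ \ge\ \kappa\,\mathcal H^D(M).$$

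*(b) There is a compact $M\subset\mathbb R$, admissible with $F=1$, for which $\mathcal H^D(M)=1$ and $n^{-D}N_n\to\kappa$. Hence $c_0(D)=\ln\kappa$.*

*(c) If $M\subset\mathbb R$ is compact, has length zero and has gaps $a_1\ge a_2\ge\cdots$, then*
$$\mathcal H^D(M)\le L^{-1}\limsup_{j\to\infty}j\,a_j^D .$$

For example, $\kappa=\sqrt2/\ln2\approx2.04$ at $D=1/2$.

For $a_j=j^{-p}$ the bound in (c) equals $2\ln2/(2^p-2)^{1/p}$, which is the measure of the $p$-Cantor set found in [10]. That set is therefore an exact maximizer. At $p=2$ the maximum is $\sqrt2\ln2\approx0.980$, while (1.2) gives $1$. In particular, the attainability of (1.2), as it is quoted in [8, Theorem 3.1], does not extend to the critical exponent.

**Theorem 2.** *Fix $0\le\alpha<\infty$.*

*(a) $c_\alpha(D)=0$ if $D$ is a positive integer, and $c_\alpha(D)>0$ for every other $D>0$.*

*(b) For each integer $k\ge1$,*
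$$c_\alpha(k-\varepsilon)=(1+o(1))\,\frac\varepsilon k\ln\frac1\varepsilon\qquad(\varepsilon\downarrow0).$$

*(c) If $\alpha\le2$, then*
$$\lim_{D\downarrow0}c_\alpha(D)=\gamma_\alpha:=\frac1{1-\alpha}\ln\frac{2^{1-\alpha}-1}{(1-\alpha)\ln2}.$$
*In particular $\gamma_1=\frac12\ln2$, that is, half a bit.*

**Theorem 3.** *Let $P$ be a compactly supported probability measure on $\mathbb R^d$, and let $D>0$. If $\mathcal I_\alpha(\mathcal P_n)-D\ln n$ has the same finite limit for two different orders $\alpha\in[0,\infty)$, then $D$ is an integer.*

For constant $F$ the finite part in (1.1) does not depend on $\alpha$. So in non-integer dimension no finite reference measure on $M$ makes (1.1) true for the constant density at two different orders.

### C. A reduction

We use the upper density theorem for Hausdorff measure [12, §2.10.18]. It states that if $\mu(M)<\infty$, then for $\mu$-almost every $x$,
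$$\lim_{\rho\to0}\ \sup\{\mu(U)/|U|^D:\ x\in U,\ 0<|U|\le\rho\}\le1 .$$
By Egorov's theorem the convergence is uniform outside a set of small measure. Restricting $\mu$ and multiplying it by a constant slightly below $1$ gives the following statement, in which $\|\sigma\|$ denotes total mass.

**Lemma 1.** *For every $\eta>0$ there is a measure $\sigma\le\mu$ with $\|\sigma\|>\mu(M)-\eta$ such that*
$$\sigma(U)\le|U|^D\quad\text{for all Borel }U\text{ of sufficiently small diameter.}\tag{2.1}$$

Property (2.1) passes to restrictions of $\sigma$.

## III. Fractal volume versus Hausdorff measure

In this section $0<D<1$ and $0<\mathcal H^D(M)<\infty$.

### A. Clusters

Let $\sigma$ be a measure of mass $m>0$ that satisfies (2.1) and has support $K\subset M$. Two points of $K$ lie in the same *$r$-cluster* if they are joined by a chain in $K$ with steps shorter than $r$. There are finitely many $r$-clusters. Each is compact and has positive mass, and the clusters refine as $r$ decreases.

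Their diameters tend to zero uniformly as $r\to0$. Indeed, a cluster of diameter $\ell$ forces the $r$-neighbourhood of some coordinate projection of $K$ to have length at least $\ell$, and these projections are compact null sets.

Define
$$\Phi(r)=\sum_{r\text{-clusters }C}\big(r+\sigma(C)^p\big).$$
By (2.1), for small $r$,
$$\Phi(r)\le\sum_{r\text{-clusters }C}(r+|C|).\tag{3.1}$$

**Proposition 1.** *For $D<s<1$,*
$$s(1-s)\int_0^\infty(\Phi(r)-r)\,r^{s-2}dr\ \ge\ \zeta(s)\,m^{ps},\qquad \zeta(s)=\frac{(1-2^{1-p})^s}{1-2^{1-ps}}.\tag{3.2}$$
*Consequently $\limsup_{r\to0}r^{D-1}\Phi(r)\ge\kappa m$.*

The number $\zeta(s)$ is the sum of the $s$-th powers of the gaps of the symmetric Cantor set of dimension $D$ in $[0,1]$.

### B. Pruning and THC entropy

Put $q=ps$, so that $1<q<p$. For a positive probability vector $\theta=(\theta_1,\dots,\theta_k)$ with $k\ge2$, let $S_t(\theta)=1-\sum\theta_i^t$. This is $t-1$ times the THC entropy. In Appendix A we prove
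$$(k-1)\left(\frac{S_p(\theta)}{k-1}\right)^{s}\ \ge\ \zeta(s)\,S_q(\theta).\tag{3.3}$$
The proof of Proposition 1 now takes three steps.

*a)* Let $\mathcal T$ be a finite tree of nested sets of positive mass with root $K$, in which each internal node is partitioned by at least two children. A *cut* is a partition of $K$ into nodes, and its cost is $\sum(r+\sigma(C)^p)$. Let $\Psi_{\mathcal T}(r)$ be the least cost. Since $p>1$, the leaves are optimal at $r=0$.

For an internal node $C$ with $k_C$ leaves below it, put
$$g_C=\frac1{k_C-1}\Big(\sigma(C)^p-\sum_{\text{leaves }B\subset C}\sigma(B)^p\Big).$$
The cost of a cut equals the cost of the leaves plus
$$\sum(k_C-1)(g_C-r),\tag{3.4}$$
summed over the internal nodes in the cut. Choose $C_*$ with the smallest $g_C$, and write $g$ and $k$ for its parameters. Let $\mathcal T'$ be the tree in which $C_*$ has become a leaf.

Suppose $r\ge g$. If a cut splits $C_*$ into nodes $B$, these contribute to (3.4) at least $(g-r)\sum(k_B-1)\ge(g-r)(k-1)$. This is the contribution of $C_*$ itself, so $\Psi_{\mathcal T'}(r)=\Psi_{\mathcal T}(r)$.

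Suppose $r\le g$. All terms of (3.4) are nonnegative, so the leaves are optimal in $\mathcal T$. Every cut of $\mathcal T'$ has a member containing $C_*$, which contributes at least $(k-1)(g-r)$. The leaves of $\mathcal T'$ attain this value.

Thus $\Psi_{\mathcal T'}(r)=\Psi_{\mathcal T}(r)+(k-1)(g-r)_+$ for all $r\ge0$. It follows that
$$\Psi_{\mathcal T}(r)-\Psi_{\mathcal T}(0)=\Psi_{\mathcal T'}(r)-\Psi_{\mathcal T'}(0)+(k-1)\min(r,g).\tag{3.5}$$

*b)* We have $s(1-s)\int_0^\infty\min(r,g)\,r^{s-2}dr=g^s$. Applying (3.3) to the relative masses of the leaves below $C_*$ gives
$$(k-1)g^s\ge\zeta(s)\Big(\sigma(C_*)^q-\sum_{\text{leaves }B\subset C_*}\sigma(B)^q\Big).$$
We repeat the pruning until only the root is left, for which $\Psi(r)-\Psi(0)=r$. The right-hand sides telescope, and (3.5) yields
$$s(1-s)\int_0^\infty\big(\Psi_{\mathcal T}(r)-\Psi_{\mathcal T}(0)-r\big)r^{s-2}dr\ge\zeta(s)\Big(m^q-\sum_{\text{leaves}}\sigma(B)^q\Big).\tag{3.6}$$

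*c)* Let $\mathcal T$ consist of all $r$-clusters with $r\ge\rho$. For $r\ge\rho$ the $r$-clusters form a cut, so $\Psi_{\mathcal T}(r)\le\Phi(r)$. For $r<\rho$, the difference $\Psi_{\mathcal T}(r)-\Psi_{\mathcal T}(0)$ is at most $r$ times the number of leaves, which is again at most $\Phi(r)$. Hence the left side of (3.2) dominates that of (3.6). As $\rho\to0$ the largest leaf mass tends to zero, and so does $\sum\sigma(B)^q$. This proves (3.2).

Finally, suppose that $\Phi(r)\le Vr^{1-D}$ for small $r$. Since $\Phi(r)-r$ is bounded away from $r=0$, the integral in (3.2) is at most $V/(s-D)+O(1)$ as $s\downarrow D$. On the other side, $(s-D)\zeta(s)\to DL$. Hence $D(1-D)V\ge DLm$, that is, $V\ge\kappa m$. ∎

Theorem 1(c) follows at once. We may assume that $\ell=\limsup j a_j^D$ is finite, so that $\mathcal H^D(M)<\infty$ by (1.2), and that $\mathcal H^D(M)>0$. On the line, (3.1) gives
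$$\Phi(r)\le\operatorname{Leb}(M+[0,r])=r+\sum_j\min(a_j,r)\le\Big(\frac\ell{1-D}+o(1)\Big)r^{1-D}.$$
Proposition 1 gives $Lm\le\ell$, and Lemma 1 lets $m$ approach $\mathcal H^D(M)$.

### C. From clusters to boxes

To prove Theorem 1(a) we must control the position of the clusters relative to the mesh. We do so by averaging over neighbouring values of $n$.

The space $\mathbb R^d$ is a countable disjoint union of products $Y_1\times\dots\times Y_d$, where each factor is either one rational number or the set of irrationals. Start from the measure $\sigma$ of Lemma 1. By inner regularity, and at an arbitrarily small further loss of mass, we may assume that its support $K$ is a finite disjoint union of compact sets, each lying in one such product.

On each of these sets every coordinate is either constant or irrational. A mesh cube that contains a point of $K$ therefore contains a relative neighbourhood of it. So every cube meeting $K$ is counted by $N_n$.

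The irrational coordinates of points of $K$ form a compact set $Y$. For each integer $h\ge1$, the sums $\sum e^{2\pi ihnx}$ over blocks of consecutive $n$ are bounded uniformly in $x\in Y$ and in the block. Fix $0<\eta<1/2$. The Erdős–Turán inequality [13, Ch. 2] then provides an integer $T$ with the following property. For any $x\in Y$, any $T$ consecutive integers $n$, and any arc of length $\lambda$ modulo $1$, at least $(\lambda-\eta)T$ of the points $nx$ lie in the arc.

Let $r$ be small, and let $n$ run through the $T$ integers starting at $\lceil1/r\rceil$. Different $r$-clusters are at distance at least $r\ge1/n$, so they meet different cubes.

Take an $r$-cluster $C$ and a coordinate along which it has width $|C|$. This width is positive because $\sigma$ has no atoms, so the projection of $C$ lies in $Y$. In the projection choose a chain $x_0<\dots<x_J$ from the minimum to the maximum, with steps shorter than $r$ and with $J$ minimal. Minimality gives $x_{j+2}-x_j\ge r$, so $J\le1+2|C|/r$.

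We have $\lfloor nx_j\rfloor>\lfloor nx_{j-1}\rfloor$ whenever the fractional part of $nx_{j-1}$ is at least $1-(x_j-x_{j-1})/r$. On average over $n$, the number of cubes meeting $C$ is therefore at least
$$1+\frac{|C|}r-\eta J\ \ge\ (1-2\eta)\Big(1+\frac{|C|}r\Big).$$
Summing over clusters and using (3.1), we obtain
$$\frac1T\sum_nN_n\ge(1-2\eta)\frac{\Phi(r)}r .$$
As $r\to0$, $nr\to1$ uniformly in the block. Proposition 1 now gives $\limsup n^{-D}N_n\ge(1-2\eta)\kappa m$. Letting $\eta\to0$ and $m\to\mathcal H^D(M)$ proves Theorem 1(a). ∎

The set required in Theorem 1(b) is constructed in Appendix B.

## IV. Entropies of arbitrary order

### A. The defect as a THC entropy

For $w>0$ let
$$\varphi_\alpha(w)=\frac{w^\alpha-w}{1-\alpha},\qquad \varphi_1(w)=-w\ln w,$$
and put $\varphi_\alpha(0)=0$. This function is concave, it is nonnegative on $[0,1]$, and it satisfies $\varphi_\alpha(1)=0$ and $\varphi_\alpha'(1)=-1$. The increasing function that converts THC entropy into Rényi entropy is
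$$R_\alpha(x)=\frac{\ln(1+(1-\alpha)x)}{1-\alpha},\qquad R_1(x)=x.$$

Call a finite measure $\sigma$ *subuniform* if, for all large $n$, it charges $O(n^D)$ cubes of $\mathcal Q_n$ and gives each of them mass at most $n^{-D}$. For such a measure the quantity
$$\mathcal E_\sigma(n)=n^{-D}\sum_{Q\in\mathcal Q_n}\varphi_\alpha\big(n^D\sigma(Q)\big)$$
is bounded and nonnegative for large $n$.

**Lemma 2.** *Let $b\ge2$ be an integer, and let $x\ge0$ lie in the domain of $R_\alpha$. Suppose that every subuniform $\sigma$ satisfies*
$$\liminf_{J\to\infty}\frac1J\sum_{j\le J}\mathcal E_\sigma(b^j)\ge x\|\sigma\|.\tag{4.1}$$
*Then $c_\alpha(D)\ge R_\alpha(x)$.*

*Proof.* Let $(M,F)$ be admissible, and let $G=F^\alpha/\int F^\alpha d\mu$ be the escort density. Write $G_Q$ for its $\mu$-average on $Q$, and put
$$w_Q=n^D\mu(Q),\qquad \mathcal E(n)=n^{-D}\sum_QG_Q\,\varphi_\alpha(w_Q).$$
Note that $n^{-D}\sum G_Qw_Q=1$. Since $F$ is positive and uniformly continuous, for $\alpha\ne1$ we have
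$$\sum P(Q)^\alpha=(1+o(1))\,n^{D(1-\alpha)}\big(1+(1-\alpha)\mathcal E(n)\big)\int F^\alpha d\mu .$$
Thus $\delta_\alpha(n)=R_\alpha(\mathcal E(n))+o(1)$. For $\alpha=1$ the same relation follows by expanding $-\sum P(Q)\ln P(Q)$ with $P(Q)=G_Qw_Qn^{-D}$.

The measure $\sigma$ of Lemma 1 is subuniform. Put $w'_Q=n^D\sigma(Q)$, so that $w'_Q\le w_Q\le A$. By concavity,
$$\varphi_\alpha(w_Q)\ge\varphi_\alpha(w'_Q)-|\varphi_\alpha'(A)|\,(w_Q-w_Q').$$
Replacing $w_Q$ by $w'_Q$ in $\mathcal E(n)$ therefore costs at most $O(\eta)$.

After this replacement all terms are nonnegative. We may then bound $G$ from below by its infimum on each cube of a fixed mesh $\mathcal Q_{b^{j_0}}$, and apply (4.1) to the restrictions of $\sigma$ to these cubes. Letting $j_0\to\infty$ and $\eta\to0$ gives $\limsup\mathcal E(n)\ge x$. ∎

### B. Refining the mesh

A box of weight $1$ cannot be divided into boxes of weights $0$ and $1$ unless $b^D$ is an integer. We now quantify this obstruction. Write $\varphi=\varphi_\alpha$ and $a=\max(1,\alpha-1)$, and suppose that the fractional part $f=\{b^D\}$ is nonzero.

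Let $\sigma$ be subuniform and $n$ large. Consider $Q\in\mathcal Q_n$ with weight $w=n^D\sigma(Q)$. The weights $w_i\in[0,1]$ of its subcubes in $\mathcal Q_{bn}$ add up to $b^Dw$. A concave function on a polytope is minimized at a vertex, and here a vertex has at most one non-integer coordinate. Hence
$$\sum_i\varphi(w_i)\ge\varphi(\{b^Dw\})\ge\varphi(f)\Big(1-\frac{b^D(1-w)}f\Big).$$
The second inequality follows from concavity when $b^D(1-w)\le f$, and is trivial otherwise.

The left side is nonnegative, so the bound survives multiplying its right side by $w$. We then use $w(1-w)\le a\varphi(w)$ and sum over $Q$, which gives
$$\mathcal E_\sigma(bn)+\frac{a\varphi(f)}f\,\mathcal E_\sigma(n)\ge b^{-D}\varphi(f)\|\sigma\|.$$
Averaging over $n=b^j$ and applying Lemma 2, we find
$$c_\alpha(D)\ge R_\alpha\!\left(\frac{b^{-D}\varphi(f)}{1+a\varphi(f)/f}\right)>0.\tag{4.2}$$

A suitable $b$ exists whenever $D$ is not an integer, by a classical argument. If all the numbers $b^D$ were integers, so would be their forward differences of order $\lceil D\rceil$. By the mean value theorem these differences are nonzero and tend to zero, which is impossible.

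For integer $D$, Lemma 2 with $x=0$ gives $c_\alpha(D)\ge0$, and the unit cube with $F=1$ has zero defect. This proves Theorem 2(a).

Now let $D=k-\varepsilon$, and choose $b=\lfloor(\varepsilon\ln^2(1/\varepsilon))^{-1/k}\rfloor$. Then $u=b^k-b^D\sim\varepsilon b^k\ln b\to0$, so that $f=1-u$ and $\varphi(f)\sim u$. The right side of (4.2) is asymptotic to $\varepsilon\ln b\sim(\varepsilon/k)\ln(1/\varepsilon)$. The matching example is given in Appendix C, which completes the proof of Theorem 2(b).

### C. Small dimensions

Let $0<D<1$ and $0\le\alpha\le2$, and assume first that $\alpha\ne1$. Appendix A shows that every probability vector $\theta$, with Shannon entropy $H(\theta)$, satisfies
$$\sum\theta_i^\alpha-1\ge(2^{1-\alpha}-1)\frac{H(\theta)}{\ln2}.\tag{4.3}$$

For a subuniform $\sigma$, take sums over the charged cubes of $\mathcal Q_{2^j}$ and put
$$Z_j=2^{-jD}\sum w_Q^\alpha=\|\sigma\|+(1-\alpha)\mathcal E_\sigma(2^j),\qquad H_j=-\sum\sigma(Q)\ln\sigma(Q),$$
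where now $w_Q=2^{jD}\sigma(Q)$. Subuniformity gives $Z_j=O(1)$ and $H_j=\|\sigma\|\,jD\ln2+O(1)$.

Let $\theta_Q$ list the relative masses of the charged children of $Q$. Then
$$2^{D(1-\alpha)}Z_{j+1}-Z_j=2^{-jD}\sum_Qw_Q^\alpha\Big(\sum_i\theta_{Q,i}^\alpha-1\Big)\ge(2^{1-\alpha}-1)\frac{H_{j+1}-H_j}{\ln2}.$$
Here we used (4.3), and the fact that $w_Q^\alpha-w_Q$ and the bracket both have the sign of $1-\alpha$.

Averaging over $j$ gives (4.1) with $b=2$ and
$$x=\frac{y-1}{1-\alpha},\qquad y=\frac{D(2^{1-\alpha}-1)}{2^{D(1-\alpha)}-1}.$$
Since $\varphi_1\ge\varphi_\alpha$ on $[0,1]$ for $\alpha>1$, we obtain (4.1) at $\alpha=1$ by letting $\alpha\downarrow1$. Lemma 2 yields
$$c_\alpha(D)\ge\frac{\ln y}{1-\alpha},\qquad c_1(D)\ge\frac{1-D}2\ln2 .$$
These bounds tend to $\gamma_\alpha$ as $D\downarrow0$. The opposite estimate is (B1) in Appendix B, and Theorem 2(c) follows.

### D. Other reference measures

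We prove Theorem 3. Let $h$ be the common limit at the orders $\alpha<\alpha'$. Define $W_n(x)=e^hn^DP(Q)$, where $Q\in\mathcal Q_n$ contains $x$.

The hypothesis says that the $P$-expectation of $\int_{W_n}^1t^{\alpha-2}dt$ tends to zero, and likewise for $\alpha'$. The function
$$w\mapsto\int_w^1(t^{\alpha-2}-t^{\alpha'-2})\,dt$$
vanishes at $w=1$ and increases strictly as $w$ moves away from $1$. Hence $W_n\to1$ in probability.

Fix an integer $b\ge2$ and a small $\eta>0$. By Markov's inequality, for large $n$ there is a cube of $\mathcal Q_n$ on which $|W_n-1|<\eta$, and in which all but a fraction $\eta$ of the mass lies in subcubes with $|W_{bn}-1|<\eta$. The number of these subcubes is $b^D(1+O(\eta))$. So $b^D$ is an integer for every $b$, and $D$ is an integer by the argument following (4.2). ∎

## V. Final remarks

For admissible pairs the term $D\ln n$ in (1.1) is correct, but in non-integer dimension the finite part needs a correction that no choice of fractal can remove. The use of all mesh sizes is essential: along $n=3^j$ alone, the middle-third Cantor set with $F=1$ satisfies (1.1) exactly.

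We have found $c_\alpha(D)$ in closed form, for non-integer $D$, only when $\alpha=0$ and $D<1$. For positive orders our bounds match in the limits described in Theorem 2. We do not know the exact value in between, nor the rate of $c_\alpha(D)$ as $D$ decreases to a positive integer. For $d\ge2$ our constants refer to the maximum norm, and the optimal constant for Euclidean diameters is also left open.

## Appendix A

Here we prove (3.3) and (4.3).

Put $\Lambda_t=t^{-1}\ln[S_t(\theta)/(k-1)]$. Inequality (3.3) says that $\Lambda_p-\Lambda_q$ is smallest at $\theta=(\frac12,\frac12)$. We verify this in two steps.

*a)* Fix $k$, and move $\theta$ toward the uniform vector by $\dot\theta_i=1/k-\theta_i$. With $A_i(t)=1-\theta_i^{t-1}$ we have $S_t=\sum\theta_iA_i(t)$ and $\dot S_t=t\sum A_i(t)\dot\theta_i$. Therefore
$$\dot\Lambda_t=\frac{\sum A_i(t)}{k\sum\theta_iA_i(t)}-1 .$$
The ratio $A_i(p)/A_i(q)$ equals $(1-z^\gamma)/(1-z)$, where $z=\theta_i^{q-1}$ and $\gamma=(p-1)/(q-1)>1$. By convexity it increases with $\theta_i$.

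Chebyshev's sum inequality then shows that the mean of the $\theta_i$ with weights $A_i(p)$ is at least their mean with weights $A_i(q)$. Hence $\dot\Lambda_p\le\dot\Lambda_q$, and the uniform vector minimizes $\Lambda_p-\Lambda_q$.

*b)* At the uniform vector $S_t=1-k^{1-t}$. Treat $x=\ln k$ as a real variable, and let $\psi(z)=z/(e^z-1)$. Then
$$\frac{d\Lambda_t}{dx}=\frac{\psi((t-1)x)-\psi(-x)}{tx}.$$
The function $\psi(z)=\frac z2\coth\frac z2-\frac z2$ is convex, because $(u\coth u)''=2(u\coth u-1)/\sinh^2u\ge0$. The displayed difference quotient therefore increases with $t$. So $\Lambda_p-\Lambda_q$ increases with $k$, which proves (3.3).

For (4.3), first take $\theta=(x,y)$ with $x>y>0$; for $x=y$ there is equality. Put $h=H(\theta)/\ln2<1$. We must show that
$$\chi(\alpha)=y^\alpha-2h\,2^{-\alpha}+x^\alpha-(1-h)$$
is nonnegative for $\alpha\le2$.

Ordered by their bases $y<\frac12<x<1$, the coefficients change sign three times. By Descartes' rule for exponential sums [14, Part V], $\chi$ has at most three real zeros, counted with multiplicity. There is a double zero at $\alpha=1$.

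The power series of $1-h$ in $(x-y)^2$ has no constant term, and its coefficients are positive with sum $1$. So $1-h\le(x-y)^2$, that is, $h\ge4xy$, and hence $\chi(2)\ge0$. As $\chi(+\infty)<0$, the third zero lies in $[2,\infty)$. As $\chi(-\infty)=+\infty$, we conclude that $\chi\ge0$ on $(-\infty,2]$.

A general vector is obtained by successive binary splittings. Splitting an entry $t\le1$ in the proportions $(x,y)$ raises $H$ by $tH(x,y)$. It changes $\sum\theta_i^\alpha$ by $t^\alpha(x^\alpha+y^\alpha-1)\ge t(x^\alpha+y^\alpha-1)$. Adding the binary inequalities proves (4.3).

## Appendix B

Here we construct the set of Theorem 1(b). The masses are those of the de Bruijn–Erdős subdivision of the circle [15]. The random perturbation, in the spirit of Bluhm [16], removes resonances with the mesh.

*a)* Let $m_j=\log_2(1+1/j)$, so that $m_1=1$ and $m_j=m_{2j}+m_{2j+1}$. Start from $\Delta_1=[0,1]$. At the two ends of each $\Delta_j$ place intervals $\Delta_{2j}$ and $\Delta_{2j+1}$ of lengths $m_{2j}^p$ and $m_{2j+1}^p$. The gap between them is
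$$g_j=m_j^p-m_{2j}^p-m_{2j+1}^p\sim(L/j)^p .$$
Let $M_0$ be the resulting Cantor set, and let $\sigma_0$ give mass $m_j$ to $\Delta_j$.

We claim that a run of consecutive intervals of one generation, of total mass $u$, spans a length of at least $u^p$. This is clear for a single interval. A longer run is split by its oldest gap $g_j$ into two shorter runs, of masses $u'\le m_{2j}$ and $u''\le m_{2j+1}$. The expression $(u'+u'')^p-u'^p-u''^p$ increases in both variables, so it is at most $g_j$. The claim follows by induction.

Passing to the limit gives $\sigma_0(U)\le|U|^D$. Together with the natural covers, this shows that $\mathcal H^D|_{M_0}=\sigma_0$.

*b)* Replace each gap by $g_j'=g_j(1+\xi_j/j)$, where the $\xi_j$ are independent and uniform on $[0,1]$. Keep the left endpoint at $0$, and call the new set $M$. Distances are sums of gaps, so the natural map $M_0\to M$ stretches distances within $\Delta_j$ by a factor in $[1,1+1/j]$. Subdividing indefinitely, we see that the image of $M_0\cap\Delta_j$, which we call piece $j$, has Hausdorff measure $m_j$. In particular $\mu(M)=1$ and $\mu(U)\le|U|^D$. Moreover,
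$$n\operatorname{Leb}(M+[0,1/n])=1+\sum_j\min(ng_j',1)\sim\kappa n^D .$$

*c)* Put $J=\lfloor n^{1/(2p+2)}\rfloor$. Removing the gaps $1,\dots,J-1$ leaves the pieces $J,\dots,2J-1$. For large $n$ they are more than $1/n$ apart, so $N_n$ is the sum of their box counts. Each count is $O(n^D/J)$, as one sees by covering a piece with its descendants of diameter comparable to $1/n$.

Condition on all $\xi_j$ with $j\ge J$. This fixes the pieces up to translation. Then reveal the other gaps from left to right. Given the earlier gaps, the position of each piece $C$ except the first is uniform on an interval of length at least $cJ^{-p-1}\ge cn^{-1/2}$, with $c=c(D)>0$.

The box count of $C+t$ is a nonnegative function of $t$ with period $1/n$ and mean $n\operatorname{Leb}(C+[0,1/n])$. Its conditional expectation is therefore $1+O(n^{-1/2})$ times that mean. By step *b)*, the means add up to $(\kappa+o(1))n^D$, and the first piece is negligible.

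The Azuma–Hoeffding inequality bounds the probability that $N_n$ deviates from the sum of these conditional expectations by $\eta n^D$. The bound is $2\exp(-c'\eta^2J)$, which is summable in $n$. By the Borel–Cantelli lemma, $n^{-D}N_n\to\kappa$ almost surely. Any such realization proves Theorem 1(b).

*d)* We estimate the other entropies of this set, with $F=1$. Now let $J$ be the first index with $g'_J<1/n$, so that $J\sim Ln^D$. No box meets two of the pieces $J,\dots,2J-1$. Let piece $j$ charge $k_j$ boxes. Then $\sum k_j=N_n\sim J/(1-D)$.

The entropy is largest when each $m_j$ is divided equally among its boxes. Put $\varrho_j=m_j^\alpha/\sum_{i=J}^{2J-1}m_i^\alpha$. Since these masses differ by a factor of at most $2$, we have $\varrho_j\le2^\alpha/J$. The power mean inequality gives
$$\mathcal I_\alpha(\mathcal P_n)\le\mathcal I_\alpha(m_J,\dots,m_{2J-1})+\ln\sum\varrho_jk_j .$$
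By a Riemann sum, the first term is $\ln(J\ln2)+\gamma_\alpha+o(1)$. Also $L\ln2\le1$, and $\sum\varrho_jk_j\le1+2^\alpha(N_n-J)/J$. Therefore
$$c_\alpha(D)\le\gamma_\alpha+\ln\Big(1+\frac{2^\alpha D}{1-D}\Big).\tag{B1}$$

## Appendix C

Here we prove the upper bound in Theorem 2(b). The construction places the tree of Rényi's $\beta$-expansions [17] in the dyadic cubes of $\mathbb R^k$. Put $D=k-\varepsilon$, $B=2^k$ and $\beta=2^D$. Take $\varepsilon$ small, so that $B-1<\beta<B$ and $D>k-1$. Constants in $O(\varepsilon)$ depend only on $k$.

Give the unit cube weight $1$. In a closed dyadic cube of weight $w$, retain $\lfloor\beta w\rfloor$ children with weight $1$. If $\{\beta w\}>0$, retain one further child with that weight. Let $M$ be the limit set. Let $\sigma$ be the probability measure obtained by giving mass $w\beta^{-j}$ to each retained cube of generation $j$ and weight $w$.

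*a) Number of cubes.* Put $t_0=1$, $t_i=\{\beta t_{i-1}\}$ and $e_i=\lfloor\beta t_{i-1}\rfloor$. The number $\nu_j$ of retained cubes of generation $j$ obeys
$$\nu_j=\mathbf 1_{\{t_j>0\}}+\sum_{i=1}^je_i\nu_{j-i},\qquad\text{where }\ \sum_{i>j}e_i\beta^{-i}=t_j\beta^{-j}.$$
Since $e_1>0$, the discrete renewal theorem [18, Ch. XIII] gives
$$\nu_j\beta^{-j}\to x=\frac{\sum_j\beta^{-j}\mathbf 1_{\{t_j>0\}}}{\sum_j\beta^{-j}t_j}.$$
From $1-t_i\le B-\beta+\beta(1-t_{i-1})$ we get $1-t_j\le(B-\beta)\beta^j/(\beta-1)$. Hence
$$1-\frac1x\le\Big(1-\frac1\beta\Big)\sum_j\beta^{-j}(1-t_j)\le\sum_j\min(\beta^{-j},2^\varepsilon-1)=\frac\varepsilon k\ln\frac1\varepsilon+O(\varepsilon).$$

Any retained cube has at most $1+B\sum_{h<i}\nu_h=O(\beta^i)$ descendants $i$ generations down. This gives the upper bounds in the first two admissibility conditions.

*b) Hausdorff measure.* Hyperplanes parallel to the coordinate planes are $\sigma$-null, because $D>k-1$. So $\sigma(Q)\le|Q|^D$ for every dyadic cube $Q$ of side at most $1$.

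Decompose an open axis-parallel cube $U$ of side $\rho\le1$ into maximal dyadic cubes. Those of side at most $t\rho$ lie within $2t\rho$ of the boundary, so their total volume is at most $4kt\rho^k$. Therefore
$$\sigma(U)\le\sum|Q|^{k-\varepsilon}\le\rho^D\Big(1+\int_0^14kt\cdot\varepsilon t^{-1-\varepsilon}dt\Big)=\rho^D(1+O(\varepsilon)).$$
It follows that $\mathcal H^D(M)\ge1-O(\varepsilon)$.

*c) General meshes.* The retained cubes of generation $j$ have total volume $v_j=\nu_jB^{-j}=(x+o(1))2^{-j\varepsilon}$. Let $2^{j-1}<n\le2^j$. The boxes counted by $N_n$ lie in the unit cube and within $1/n$ of $M$. They occupy at most a fraction $4k\,2^{i-j}$ of any cube discarded in generation $i\le j$. Thus
$$n^{-k}N_n\le v_j+4k\sum_{i\le j}2^{i-j}(v_{i-1}-v_i).$$
As $j\to\infty$, dominated convergence shows that the sum, divided by $v_j$, tends to $(2^\varepsilon-1)\sum_{h\ge0}2^{-h(1-\varepsilon)}=O(\varepsilon)$. Hence $\limsup n^{-D}N_n\le x(1+O(\varepsilon))$.

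Finally, take $F$ constant. Since $\mathcal I_\alpha\le\mathcal I_0$, we have $\delta_\alpha(n)\le\ln\big(n^{-D}N_n/\mathcal H^D(M)\big)$. Combining the three steps gives
$$c_\alpha(k-\varepsilon)\le\frac\varepsilon k\ln\frac1\varepsilon+O(\varepsilon).$$
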